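# ON THE ORDER OF CONVERGENCE OF THE MULTISPLITTING UNSYMMETRIC MODIFIED AOR METHOD FOR ELLIPTIC DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the Multisplitting Unsymmetric Modified Accelerated Overrelaxation (MUSMAOR) method can converge for the standard difference equations of a self-adjoint elliptic Dirichlet problem with mesh size $h$, in dimension $d\ge2$. On a cube, with arbitrary coefficients between two positive bounds, we construct a multisplitting without fill-in whose convergence factor is bounded below one independently of $h$. The number of splittings depends only on $d$, and the acceleration parameter is at most a power of $1/h$. For one splitting of SOR type, with $C^2$ coefficients and node-dependent relaxation parameters in $[0,2]$, we prove that the least number of iterations which halves the energy norm of every error has exact order $h^{-2/3}$. The lower bound holds for all orderings. It is attained in the natural ordering with two explicit parameter values.

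*AMS Mathematics Subject Classification (2020):* 65F10, 65N22

*Key Words:* multisplitting, unsymmetric modified AOR method, elliptic difference equations, order of convergence.

## 1. Introduction

We are concerned with the linear system

$$Au=b, \tag{1.1}$$

where $A\in R^{n,n}$ is the $(2d+1)$-point discretization, with mesh size $h$, of the operator $-\sum_k\partial_k(a_k\partial_k)$ under Dirichlet conditions, and $d\ge2$.

Multisplitting methods, which combine the iterates of several splittings of $A$, go back to O'Leary and White [1]. Their SOR and AOR versions were studied in [2] and [3].

In [4], Martins and Trigo introduced the MUSMAOR method. Each splitting makes a forward and a backward sweep, governed by diagonal parameter matrices $R_1,\Omega_1$ and $R_2,\Omega_2$. They gave convergence conditions for H-matrices with $0\le R_j\le\Omega_j$. For (1.1), their estimates yield at best a convergence factor $1-O(h^2)$. The comparison theorems of [5], under monotonicity hypotheses, place a multisplitting between two single splittings. These results do not tell whether several splittings, or diagonal and unsymmetric parameters, can change the order of convergence.

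The classical benchmark is Young's factor $1-ch$ for optimal SOR [6]. In [7] it was shown that reordering the unknowns does not improve this order. The same order is obtained for SSOR [6] and for SSOR with variable parameters [8]. Node-dependent parameters are also the basis of the local relaxation methods [9].

In this paper we prove that the method of [4] can do much better.

1. On a cube, with no smoothness of the coefficients, a number of splittings depending only on $d$ gives a convergence factor $q<1$ independent of $h$ (Theorem 1). The MUSMAOR family therefore contains solvers of optimal order, with $O(n)$ operations per digit.
2. For $C^2$ coefficients on a Lipschitz domain, one splitting with $R_j=\Omega_j$ and explicit parameters in $(0,2)$ gives the factor $1-ch^{2/3}$ (Theorem 2). An iteration costs the same as one of SSOR.
3. In the latter setting, no ordering and no parameters in $[0,2]$ halve every error in fewer than $ch^{-2/3}$ iterations. In the natural ordering, $ch^{-1}$ iterations are needed unless the entries of $\Omega_1-\Omega_2$ take both signs (Theorem 3). There the gain requires a method that is both unsymmetric and modified.

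In Theorem 1 the number of splittings is a large constant, and $R_j$ is far outside the range treated in [4]. The theorem shows what the family can achieve, and is not proposed as a practical rival to multigrid. Theorem 3 concerns the energy norm of the powers of the iteration matrix, not its spectral radius. It does not cover polynomial acceleration, which is known to give the order $h^{-1/2}$ for SSOR [6], [8].

The proof of Theorem 1 makes the sweeps reproduce a variant of the multilevel preconditioner of Bramble, Pasciak and Xu [10], whose optimality is known [11], [12]. Moments are summed along trees, as in the fast multipole method [13], and cubes are sorted by a version of the one-third trick (see [14]). The mechanism of Theorem 2 is analogous to dispersion by a shear flow [15], and its main estimate uses a discrete form of the div-curl structure [16].

## 2. Multisplitting algorithms

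Let $\mathcal D\subset R^d$ be a bounded Lipschitz domain and $G=\{x\in \mathbb Z^d: hx\in\mathcal D\}$. Vectors are functions on $G$, extended by zero to $\mathbb Z^d$. The matrix in (1.1) is given by

$$(Au)(x)=\sum_{|y-x|=1}w_{xy}\,(u(x)-u(y)),\qquad x\in G, \tag{2.1}$$

where $0<w_{\min}\le w_{xy}=w_{yx}\le w_{\max}$. We put $w_k(x)=w_{x,x+e_k}$. The coefficients are called *smooth* if $w_k(x)=a_k(hx+he_k/2)$ with fixed positive functions $a_k\in C^2(R^d)$. We may then assume that $a_k=1$ outside a compact set.

Given an ordering of $G$, write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U=L^T$. The *natural ordering* is the lexicographic one, in which $x$ precedes $x+e_k$.

A multisplitting consists of decompositions and diagonal weighting matrices

$$A=D-L_i-U_i-W_i,\qquad E_i\ge0,\qquad \sum_{i=1}^{\alpha}E_i=I .$$

We call it *compatible* if $0\le L_i\le L$ and $0\le U_i\le U$ entrywise. There is then no fill-in, and the customary condition $|L_i|+|U_i|+|W_i|=|D-A|$ holds. With

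$$F_i=(D-R_1L_i)^{-1}\Omega_1,\qquad F_i'=(D-R_2U_i)^{-1}\Omega_2,\qquad N_i=F_i+F_i'-F_i'AF_i, \tag{2.2}$$

the MUSMAOR method of [4] reads

$$u^{\nu+1}=u^\nu+\sum_iE_iN_i\,(b-Au^\nu),\qquad \nu=0,1,2,\dots$$

Its iteration matrix is

$$\mathcal L_M(R_1,R_2,\Omega_1,\Omega_2)=I-\sum_iE_iN_iA. \tag{2.3}$$

For $\alpha=1$, $L_1=L$, $U_1=U$ and $R_j=\Omega_j$, we obtain the unsymmetric modified SOR (USMSOR) method. We denote its iteration matrix by $\mathcal L(\Omega_1,\Omega_2)$.

**Remarks**

(I) An iteration with a compatible multisplitting takes $O(\alpha n)$ operations.

(II) USMSOR contains modified SOR ($\Omega_2=0$), symmetric modified SOR ($\Omega_1=\Omega_2$) and USSOR (scalar $\Omega_j$). In each of them $\Omega_1-\Omega_2$ has one sign.

The table gives the number of iterations needed to halve every error in the energy norm, under the hypotheses of the theorem indicated.

| Method | Ordering | Parameters | Iterations | Theorem |
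|---|---|---|---|---|
| MUSMAOR, $\alpha=\alpha(d)$ | natural | $R_j=rI$, $\Omega_j=I$ | $\le C$ | 1 |
| USMSOR | natural | (4.4) | $\le Ch^{-2/3}$ | 2 |
| USMSOR | any | any in $[0,2]$ | $\ge ch^{-2/3}$ | 3 |
| USMSOR | natural | in $[0,2]$, $\Omega_1-\Omega_2$ of one sign | $\ge ch^{-1}$ | 3 |

## 3. Notation and auxiliary results

Throughout, $h$ is sufficiently small. The positive constants $c,C$ may depend on $d$, $\mathcal D$, $w_{\min}$, $w_{\max}$ and, in the smooth case, on the $a_k$. They do not depend on $h$, the ordering or the parameters. We write $f\asymp g$ if $cg\le f\le Cg$, and $X\preceq Y$ if $Y-X$ is positive semidefinite.

The Euclidean norm is $\|\cdot\|$, its restriction to a set $Z$ is $\|\cdot\|_Z$, and $\|u\|_A^2=\langle Au,u\rangle$. On $\mathbb Z^d$ we put

$$\nabla_ku(x)=u(x+e_k)-u(x),\qquad \bar\nabla_ku(x)=u(x)-u(x-e_k).$$

The arrays of all first and second forward differences are $\nabla u$ and $\nabla^2u$. For vectors on $G$ we have $\|u\|_A\asymp\|\nabla u\|$ and $\|u\|\le Ch^{-1}\|\nabla u\|$. We also use the Poincaré inequalities, in the 1-norm and the 2-norm, on lattice cubes.

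For an integer $m\ge1$, let $\mathcal A_mf$ be the mean of the translates $f(\cdot+y)$, $y\in\{0,\dots,m-1\}^d$. Let $\delta_m(f)=\max_{|y|_\infty\le m}\|f(\cdot+y)-f\|$. Then

$$\|f-\mathcal A_mf\|\le\delta_m(f),\qquad \|\nabla\mathcal A_mf\|\le C\delta_m(f)/m, \tag{3.1}$$

the second inequality by telescoping. The same holds for $\mathcal A_m^T$.

**Lemma 1.** [17] *If the numerical range of a matrix $X$ lies in a closed disc, and $f$ is a rational function with $|f|\le q$ on that disc, then $\|f(X)\|\le2q$.*

For the next two lemmas let $\tilde G=\{1,\dots,2^J-1\}^d$. Consider the indices $t=(j,z)$ with $0\le j<J$ and $z\in2^j\mathbb Z^d\cap\tilde G$. For a function $f$ on $R$ which vanishes outside $(-1,1)$, put

$$f_t(x)=2^{j(1-d/2)}\prod_{k=1}^d f\big(2^{-j}(x_k-z_k)\big).$$

Let $\phi(\tau)=\max(0,1-|\tau|)$. In lattice units, the stable multilevel decomposition of $d$-linear finite elements reads as follows.

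**Lemma 2.** [11], [12] *There is $C_0=C_0(d)$ such that every vector $u$ on $\tilde G$ can be written as $u=\sum_t\lambda_t\phi_t$ with $\|\lambda\|\le C_0\|\nabla u\|$.*

We need to replace $\phi$ by a function which is a single polynomial on a slightly smaller support.

**Lemma 3.** *There are an odd integer $s\ge1$ and a polynomial $p$ with $p(\pm1)=0$, both depending only on $d$, with the following property. Put $\theta=1-2^{-s}$, and let $\beta(\tau)=p(\tau/\theta)$ for $|\tau|\le\theta$ and $\beta(\tau)=0$ otherwise. Then*

*(i) $\|\nabla\sum_t\lambda_t\beta_t\|\le C\|\lambda\|$ for all $\lambda$;*

*(ii) every $u$ on $\tilde G$ can be written as $u=\sum_t\lambda_t\beta_t$ with $\|\lambda\|\le2C_0\|\nabla u\|$.*

*Proof.* Let $-p'$ be a Bernstein polynomial of the sign function on $[-1,1]$, and let $p(-1)=0$. Then $p'$ is odd, monotone and bounded by 1. Hence $p(1)=0$, $|\beta'|\le2$, and the total variation of $\beta'$ is at most 8. Given $\eta>0$, we can take $\deg p$ and the odd number $s$ so large that $\|\beta'-\phi'\|_{L^2}\le\eta$. Then also $|\beta-\phi|\le\eta$. The constants in this proof depend only on $d$, and not on $\eta$.

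Let either $\psi_t=\beta_t$ for all $t$, or $\psi_t=\beta_t-\phi_t$ for all $t$. At level $j$,

$$\|\psi_t\|\le C2^j,\qquad \|\nabla\psi_t\|_\infty\le C2^{-jd/2},\qquad \|\nabla^2\psi_t\|_1\le C2^{jd/2-j}.$$

The last two bounds give $\delta_m(\nabla\psi_t)^2\le Cm2^{-j}$. Put $v_j=\sum_z\lambda_{(j,z)}\psi_{(j,z)}$ and $\Lambda_j^2=\sum_z|\lambda_{(j,z)}|^2$. The supports at one level have bounded overlap, so for $m\le2^j$,

$$\|v_j\|\le C2^j\Lambda_j,\qquad\|\nabla v_j\|\le C\Lambda_j,\qquad\delta_m(\nabla v_j)\le C(m2^{-j})^{1/2}\Lambda_j. \tag{3.2}$$

For $i\le j$ take $m=\lceil2^{(i+j)/2}\rceil$. By (3.1) and (3.2),

$$|\langle\nabla v_i,\nabla v_j\rangle|\le\|\nabla v_i\|\,\|(I-\mathcal A_m)\nabla v_j\|+\|\nabla\mathcal A_m^Tv_i\|\,\|\nabla v_j\|\le C2^{-(j-i)/4}\Lambda_i\Lambda_j .$$

Summation over $i$ and $j$ proves (i).

If $\psi_t=\beta_t-\phi_t$, replacing one factor of the product at a time also gives $\|\nabla v_j\|\le C\eta\Lambda_j$. The geometric mean of the two resulting bounds for $|\langle\nabla v_i,\nabla v_j\rangle|$ is $C\eta2^{-|j-i|/8}\Lambda_i\Lambda_j$. Therefore

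$$\Big\|\nabla\sum_t\lambda_t(\beta_t-\phi_t)\Big\|^2\le C\eta\|\lambda\|^2 .$$

Fix $\eta$ with $C\eta\le(2C_0)^{-2}$. Replacing $\phi_t$ by $\beta_t$ in Lemma 2 leaves a remainder $u'$ with $\|\nabla u'\|\le\frac12\|\nabla u\|$. Repeating this step on the remainders proves (ii). □

**Definition 1.** *A forest assigns to some of the nodes $x\in G$ a successor $\pi(x)\in G$ of the form $x+e_k$. Its matrix $P$ has the entries $P_{\pi(x),x}=1$ and zeros elsewhere. Its summation matrix is $T=(I-P)^{-1}$.*

Thus $T_{yx}=1$ if $y$ is on the path $x,\pi(x),\pi(\pi(x)),\dots$, and $T_{yx}=0$ otherwise. In the natural ordering, $P$ vanishes wherever $L$ does.

**Definition 2.** *A box $Q$ is a product of nonempty integer intervals. Its corner is its node with the largest coordinates. The box $\bar Q$ is obtained by extending each interval by one point at both ends. A family of boxes is separated if any two distinct members satisfy $\bar Q\subset Q'$, $\bar Q'\subset Q$ or $\bar Q\cap\bar Q'=\emptyset$.*

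**Lemma 4.** *For every separated family of boxes in $G$ there is a forest such that, for each member $Q$, the row of $T$ indexed by the corner of $Q$ is the indicator vector $1_Q^T$.*

*Proof.* The members containing a node $x$ are nested. If $x$ is the corner of all of them, or if there are none, give $x$ no successor. Otherwise let $Q$ be the smallest one of which $x$ is not the corner. We claim that some $x+e_k\in Q$ lies only in members that contain $x$.

Choose any $k$ with $x+e_k\in Q$. Suppose that $x+e_k\in Q'$ and $x\notin Q'$. By separation, $\bar Q'\subset Q$. Since $d\ge2$, there is $l\ne k$, and $x+e_l\in\bar Q'\setminus Q'\subset Q$. If a member $Q''$ contained $x+e_l$ but not $x$, then $Q''\ne Q'$, and $x$ would lie in both $\bar Q'\setminus Q'$ and $\bar Q''\setminus Q''$. This contradicts separation, and the claim follows.

Take the node so found as $\pi(x)$. A path then never enters a member from outside, and a path starting in a member stays in it until it reaches the corner. □

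**Lemma 5.** *Let the ordering be natural and let $T$ be the summation matrix of a forest. Let $Z\subset G$ consist of nodes at mutual distance at least 3. Let $\Gamma$ be a real diagonal matrix supported on $Z$. Let $X,Y$ be non-negative diagonal matrices which vanish on $Z$ and on the neighbours of $Z$. Then for $\varepsilon>0$ there are non-negative matrices $L_\varepsilon,U_\varepsilon$, vanishing wherever $L,U$ respectively do, such that $F=(D-L_\varepsilon)^{-1}$ and $F'=(D-U_\varepsilon)^{-1}$ satisfy*

$$\lim_{\varepsilon\to0}\ \varepsilon^4(F+F'-F'AF)=YT^T\Gamma TX. \tag{3.3}$$

*Proof.* Define a non-negative diagonal matrix $\Lambda$ by treating each $y\in Z$ as follows. If $\Gamma(y)\le0$, put $\Lambda(y)=-\Gamma(y)/D(y)$. If $\Gamma(y)>0$, put $\Lambda(x)=\Gamma(y)/w_{xy}$ for each $x$ with $\pi(x)=y$. All other entries are zero.

Let $I_Z$ be the diagonal projection on $Z$. Since $T=I+PT$ and $I_ZX=0$, row $y\in Z$ of $TX$ is the sum of the rows $x$ with $\pi(x)=y$. The nodes of $Z$ are not adjacent and have no common neighbours. Hence, for either sign of $\Gamma(y)$,

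$$-I_ZA\Lambda TX=\Gamma TX. \tag{3.4}$$

Put

$$\Delta_1=\varepsilon^{-2}\Lambda+(DX+\varepsilon I)^{-1},\qquad \Delta_2=\varepsilon^{-2}I_ZD+(Y+\varepsilon I)^{-1},$$

$$L_\varepsilon=D\Delta_1P\Delta_1^{-1},\qquad U_\varepsilon=D\Delta_2^{-1}P^T\Delta_2 .$$

Then $F=\Delta_1T\Delta_1^{-1}D^{-1}$ and $F'=\Delta_2^{-1}T^T\Delta_2D^{-1}$. Because $\Lambda X=I_ZY=0$, all entries of

$$\varepsilon^2\Delta_1-\Lambda,\qquad\Delta_1^{-1}-DX,\qquad\varepsilon^2\Delta_2-I_ZD,\qquad\Delta_2^{-1}-Y \tag{3.5}$$

lie in $[0,\varepsilon]$. Thus $\varepsilon^2F\to\Lambda TX$ and $\varepsilon^2F'\to YT^TI_Z$, and (3.3) follows from (3.4). □

The last lemma concerns USMSOR in an arbitrary ordering.

**Lemma 6.** *Let the diagonal entries of $\Omega_1,\Omega_2$ lie in $(0,2)$. Put $\Theta_j=(2\Omega_j^{-1}-I)D$ and*

$$K=(\Theta_1+\Theta_2)^{-1},\qquad V=\Theta_1\Theta_2K,\qquad\Sigma=(\Theta_2-\Theta_1)K,\qquad B=D-2U,$$

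$$H=V+B^TKB,\qquad S=\Sigma U-L\Sigma,\qquad\mathcal T=A^{-1/2}(H+S)A^{-1/2}.$$

*Then $H$ is positive definite, $S$ is skew-symmetric, and*

$$4VK+\Sigma^2=I,\qquad A^{1/2}\mathcal L(\Omega_1,\Omega_2)A^{-1/2}=(\mathcal T-I)(\mathcal T+I)^{-1}. \tag{3.6}$$

*Proof.* Only the last identity is not immediate. In (2.2) we have $F_1=2(\Theta_1+B^T)^{-1}$ and $F_1'=2(\Theta_2+B)^{-1}$. Since $2A=B+B^T$, it follows that $N_1=\frac12F_1'K^{-1}F_1$. Hence

$$2N_1^{-1}=(\Theta_1+B^T)K(\Theta_2+B)=H+\tfrac12(I-\Sigma)B+\tfrac12B^T(I+\Sigma)=A+H+S .$$

Therefore $A^{1/2}(I-N_1A)A^{-1/2}=I-2(\mathcal T+I)^{-1}$. □

## 4. Convergence results

We begin with the multisplitting method.

**Theorem 1.** *Let $\mathcal D=(0,1)^d$, $d\ge2$, and let $A$ be given by (2.1) in the natural ordering, with arbitrary weights in $[w_{\min},w_{\max}]$. There are $\alpha=\alpha(d)$ and $q=q(d,w_{\min},w_{\max})<1$ with the following property. For every sufficiently small $h$, there are a compatible multisplitting with $\alpha$ splittings and scalar weighting matrices, and a number $1\le r\le h^{-C}$, such that*

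$$\|\mathcal L_M(rI,rI,I,I)\|_A\le q .$$

*Proof.* **Step 1: an approximate inverse.** We have $G=\{1,\dots,n_0\}^d$. Take the largest $J$ with $9(2^J-1)\le n_0$. Divide $\{1,\dots,n_0\}$ into consecutive intervals $I_1,\dots,I_{2^J-1}$ with lengths between 9 and 27. Their products are blocks indexed by $\tilde G$. Let $\xi(x)\in\tilde G$ be the index of the block containing $x$. With $\beta$ and $s$ from Lemma 3, put

$$\hat\beta_t=\beta_t\circ\xi,\qquad\mathcal C=\sum_{t=(j,z),\ j\ge s}\hat\beta_t\hat\beta_t^T .$$

We claim that

$$\mathcal C\preceq C_1A^{-1},\qquad A^{-1}\preceq C_2(I+\mathcal C). \tag{4.1}$$

The first relation is the dual form of $\|\sum\lambda_t\hat\beta_t\|_A\le C\|\lambda\|$. This follows from Lemma 3(i), since $\|\nabla(v\circ\xi)\|\le C\|\nabla v\|$ for vectors $v$ on $\tilde G$.

For the second, let $u$ be a vector on $G$, and let $v$ consist of its values at the first nodes of the blocks. The blocks have bounded size, so $\|\nabla v\|+\|u-v\circ\xi\|\le C\|\nabla u\|$. Expand $v$ by Lemma 3(ii), and estimate the levels $j<s$ by the first inequality of (3.2). This gives

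$$u=u_0+\sum_{j\ge s}\lambda_t\hat\beta_t,\qquad\|u_0\|+\|\lambda\|\le C\|u\|_A .$$

Hence $|\langle f,u\rangle|^2\le C\langle(I+\mathcal C)f,f\rangle\|u\|_A^2$ for all $f$. Taking $u=A^{-1}f$ proves (4.1).

**Step 2: separated families.** For $t=(j,z)$ with $j\ge s$, the number $\rho_j=\theta2^j=(2^s-1)2^{j-s}$ is an integer smaller than $2^j$. It is not divisible by 3, because $s$ is odd. Let

$$Q_t=\{y\in\mathbb Z^d:|y-z|_\infty<\rho_j\}.$$

Then $\bar Q_t\subset\tilde G$. The function $\beta_t$ vanishes outside $Q_t$ and is a polynomial on $\bar Q_t$.

Sort these indices into $3^ds$ classes, according to $j$ modulo $s$ and $z$ modulo 3. Consider distinct $t=(j,z)$ and $t'=(j',z')$ in one class.

If $j=j'$, then $|z-z'|_\infty\ge3\cdot2^j$, so $\bar Q_t\cap\bar Q_{t'}=\emptyset$.

If $j<j'$, the numbers $z_k'\pm\rho_{j'}$ are multiples of $2^j$ which are not congruent to $z_k$ modulo 3. They differ from $z_k$ by at least $2^j>\rho_j$. Thus $\bar Q_t\subset Q_{t'}$ or $\bar Q_t\cap\bar Q_{t'}=\emptyset$.

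So each class gives a separated family. In particular the points $z+(\rho_j,\dots,\rho_j)\in\bar Q_t\setminus Q_t$ are distinct within a class.

For $l=1,2,3$, let $Q_t^l\subset G$ be the box whose $k$-th interval runs from the first point of $I_{z_k-\rho_j+1}$ to the $(3l-1)$-th point of $I_{z_k+\rho_j}$. Then

$$\xi^{-1}(Q_t)\subset Q_t^l\subset\bar Q_t^l\subset\xi^{-1}(\bar Q_t).$$

For fixed $l$ and a fixed class, these boxes are therefore separated, and their corners are at mutual distance at least 9. Moreover,

$$\hat\beta_t(x)=1_{Q_t^l}(x)\sum_\mu p_{t\mu}\,\xi(x)^\mu,\qquad l=1,2,3, \tag{4.2}$$

where $\mu$ runs over $\{0,\dots,\deg p\}^d$ and the $p_{t\mu}$ are real coefficients.

**Step 3: decomposition of $\mathcal C$.** Divide $G$ into three parts, according to the position of $x_1$ in its interval: positions 1 to 3, positions 4 to 6, and the others. Let $\chi_1,\chi_2,\chi_3$ be the corresponding diagonal projections. The corner of $Q_t^l$ and its neighbours lie in part $l$.

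Fix a class $\mathcal K$ and $l',l''\in\{1,2,3\}$. Choose $l\in\{1,2,3\}$ different from both $l'$ and $l''$. Let $T$ be given by Lemma 4 for the boxes $Q_t^l$, $t\in\mathcal K$. Put $\Xi_\mu=\mathrm{diag}(\xi(x)^\mu)\ge0$. By (4.2),

$$\chi_{l'}\Big(\sum_{t\in\mathcal K}\hat\beta_t\hat\beta_t^T\Big)\chi_{l''}=\sum_{\mu,\mu'}(\chi_{l'}\Xi_\mu)\,T^T\Gamma_{\mu\mu'}T\,(\chi_{l''}\Xi_{\mu'}). \tag{4.3}$$

Here $\Gamma_{\mu\mu'}$ is diagonal, with the entry $p_{t\mu}p_{t\mu'}$ at the corner of $Q_t^l$ and zeros elsewhere. Every term on the right satisfies the hypotheses of Lemma 5. Summing over $\mathcal K,l',l''$, we write $\mathcal C/(2C_1)$ as a sum of

$$\alpha-1=9\cdot3^ds\,(1+\deg p)^{2d}$$

matrices of the form (3.3). This number depends only on $d$.

**Step 4: the multisplitting.** For the $i$-th of these matrices take $L_\varepsilon,U_\varepsilon$ from Lemma 5, and put

$$L_i=L_\varepsilon/r,\qquad U_i=U_\varepsilon/r,\qquad E_i=\varepsilon^4I,\qquad i=1,\dots,\alpha-1.$$

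Complete the multisplitting by

$$L_\alpha=L/r,\qquad U_\alpha=U/r,\qquad E_\alpha=(1-(\alpha-1)\varepsilon^4)I.$$

For small $\varepsilon$ it is compatible as soon as $r\ge1$ is large enough. With $R_j=rI$ and $\Omega_j=I$, the matrices $N_i$ do not depend on $r$.

The last splitting gives the symmetric Gauss-Seidel matrix $N_\alpha=(A+LD^{-1}U)^{-1}$, so $cI\preceq N_\alpha\preceq A^{-1}$. By Lemma 5 and (4.1),

$$\lim_{\varepsilon\to0}\sum_iE_iN_i=N:=N_\alpha+\frac{\mathcal C}{2C_1},\qquad c_1A^{-1}\preceq N\preceq\tfrac32A^{-1},$$

where we may assume $c_1\le\frac12$. Hence $\|I-NA\|_A\le1-c_1$. For small $\varepsilon$ the assertion holds with $q=1-c_1/2$.

Finally, the entries of all matrices in (4.3) are at most $h^{-C}$ in modulus. By (3.5), $\|\mathcal L_M-(I-NA)\|_A\le\varepsilon h^{-C}$, and the entries of $L_\varepsilon,U_\varepsilon$ are at most $\varepsilon^{-2}h^{-C}$. So $\varepsilon$ and $1/r$ can be taken as fixed powers of $h$. □

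We turn to a single splitting with smooth coefficients. Every integral curve of the field $a=(a_1,\dots,a_d)$ crosses the hyperplane $\sum_ky_k=0$ exactly once, and transversally. Let $\varphi(y)$ be the difference of the first two coordinates of the crossing point of the curve through $y$. Then $\varphi\in C^2$, its gradient does not vanish, and $\sum_ka_k\partial_k\varphi=0$. For the Laplacian, $\varphi(y)=y_1-y_2$.

Put

$$\ell=h^{-2/3},\qquad\Phi(x)=\varphi(hx)/h,\qquad\iota(x)=\lfloor\Phi(x)/\ell\rfloor .$$

The level sets of $\iota$ are stripes whose width is of the order of $\ell$ nodes. Let $Z$ consist of the $x\in G$ for which $\iota(x-e_k)\ne\iota(x)$ for some $k$, or $\mathrm{dist}(hx,\partial\mathcal D)\le3h\ell$. Let $G_1$ and $G_2$ be the sets of nodes of $G\setminus Z$ with even and odd $\iota$, respectively. Define

$$\Omega_j(x)=\begin{cases}2/(1+h^{4/3})&\text{if }x\in G_j,\\ 2/(1+h^{2/3})&\text{otherwise,}\end{cases}\qquad j=1,2. \tag{4.4}$$

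**Theorem 2.** *Let $d\ge2$, let the coefficients be smooth and the ordering natural. With the parameters (4.4) and $h$ sufficiently small,*

$$\|\mathcal L(\Omega_1,\Omega_2)^\nu\|_A\le2(1-ch^{2/3})^\nu,\qquad\nu=1,2,\dots$$

*In particular, $\rho(\mathcal L(\Omega_1,\Omega_2))\le1-ch^{2/3}$.*

*Proof.* We use Lemma 6 and the relation $\ell h=\ell^{-1/2}$. The entries of $K$ are $\asymp\ell$. Those of $V$ are $\asymp\ell^{-1}$ on $Z$ and $\asymp\ell^{-2}$ elsewhere. Those of $\Sigma$ vanish on $Z$ and equal $(-1)^\iota(\ell-1)/(\ell+1)$ elsewhere.

Let $u$ be a complex vector with $\|u\|_A=1$, and put

$$\mathcal E=\ell\|Bu\|+\|u\|_Z+\ell^{-1/2}\|u\| .$$

Then $\langle Hu,u\rangle\asymp\mathcal E^2/\ell$. We shall prove that

$$\ell^{1/4}\le\mathcal E\le C\ell,\qquad|\langle Su,u\rangle|\le C\mathcal E. \tag{4.5}$$

**Step 1: the bounds for $\mathcal E$.** The lower bound follows from

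$$1=\mathrm{Re}\langle Bu,u\rangle\le\|Bu\|\|u\|\le\ell^{-1/2}\mathcal E^2.$$

Put $\partial_w=\sum_kw_k\nabla_k$. On $G$ we have

$$Bu=-2\partial_wu+O(h)\,u. \tag{4.6}$$

Thus $\|Bu\|\le C$. Also $\ell^{-1/2}\|u\|\le C\ell^{-1/2}h^{-1}=C\ell$. It remains to show that $\|u\|_Z\le C\ell$.

Cover $\bar{\mathcal D}$ by finitely many cubes, on each of which some $|\partial_k\varphi|$ is bounded below. The nodes where $\iota$ changes satisfy $\mathrm{dist}(\Phi,\ell\mathbb Z)\le C$. Within such a cube, a grid line of direction $k$ therefore contains at most $C/(h\ell)$ of them. At each of them, $|u(x)|^2\le Ch^{-1}\sum|\nabla_ku|^2$, the sum being taken along the line. These nodes contribute at most $Ch^{-2}\ell^{-1}=C\ell^2$ to $\|u\|_Z^2$.

For the nodes near the boundary, tile $\mathbb Z^d$ by cubes of side $\lceil\ell\rceil$. If a tile contains such a node, the concentric cube eleven times as large has a fixed proportion of its nodes outside $G$, because $\mathcal D$ is Lipschitz. The Poincaré inequality on the enlarged cubes, which have bounded overlap, again gives the contribution $C\ell^2$.

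**Step 2: localization.** Let $v=\chi u$, where

$$\chi(x)=\min\Big\{1,\max\Big\{0,\frac{\mathrm{dist}(hx,R^d\setminus\mathcal D)}{h\ell}-1\Big\}\Big\}.$$

Then $v=u$ on $G\setminus Z$ and its neighbours, and $\nabla v=0$ outside $G$. The differences $\nabla_k\chi$ are at most $1/\ell$ in modulus and are supported in $Z$. By the product rule, Step 1 and (4.6),

$$\|\nabla v\|\le C,\qquad\ell\|\partial_wv\|\le C\mathcal E. \tag{4.7}$$

For finitely supported $f$, multiply the identity

$$|\nabla_kf|^2=\nabla_k|f|^2-2\,\mathrm{Re}(\bar f\nabla_kf)$$

by $w_k$ and sum by parts. This gives $\|\nabla f\|^2\le C|\langle\partial_wf,f\rangle|+Ch\|f\|^2$. Take $f=\nabla_jv$ and use $\|\partial_w\nabla_jv-\nabla_j\partial_wv\|\le Ch\|\nabla v\|$. Another summation by parts yields

$$\|\nabla^2v\|^2\le C\|\partial_wv\|\,\|\nabla^2v\|+Ch .$$

Since $\ell h^{1/2}=\ell^{1/4}\le\mathcal E$, we obtain

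$$\ell\|\nabla^2v\|\le C\mathcal E. \tag{4.8}$$

**Step 3: the skew-symmetric part.** Put $\gamma_k=\mathrm{Im}(\bar v\nabla_kv)$. Since $|\langle Su,u\rangle|=2|\mathrm{Im}\langle\Sigma Uu,u\rangle|$, we have $|\langle Su,u\rangle|\le2|I'|$, where

$$I'=\sum_{x\in G\setminus Z}(-1)^{\iota}\sum_kw_k\gamma_k .$$

Let $\psi=\mathrm{dist}(\Phi,2\ell\mathbb Z)$, and let $g_j(x)$ be the value of $\partial_j\varphi/\sum_k(\partial_k\varphi)^2$ at $hx$. On $G$ we have $0\le\psi\le\ell$ and $|\bar\nabla_j\psi|\le C$. On $G\setminus Z$ we have $\bar\nabla_j\psi=(-1)^\iota\partial_j\varphi(hx)+O(h)$, and hence

$$\sum_jg_j\bar\nabla_j\psi=(-1)^\iota+O(h),\qquad\sum_kw_k\bar\nabla_k\psi=O(h). \tag{4.9}$$

Consider the sum

$$I''=\sum_{x,j,k}\psi g_jw_k(\nabla_k\gamma_j-\nabla_j\gamma_k)=\sum_{x,j,k}\big[\bar\nabla_j(\psi g_jw_k)\gamma_k-\bar\nabla_k(\psi g_jw_k)\gamma_j\big].$$

In the second expression, $\bar\nabla_i(\psi g_jw_k)=g_jw_k\bar\nabla_i\psi+O(\ell h)$ for every $i$. By (4.9) and $|\gamma_k|\le|u||\nabla_kv|$,

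$$|I'-I''|\le C(\|u\|_Z+\ell h\|u\|)\|\nabla v\|\le C\mathcal E .$$

On the other hand, the product rule gives

$$\nabla_k\gamma_j-\nabla_j\gamma_k=2\,\mathrm{Im}\big(\overline{\nabla_kv}\,\nabla_jv\big)+\mathrm{Im}\big(\overline{(\nabla_kv-\nabla_jv)}\,\nabla_j\nabla_kv\big).$$

Insert this in the first expression for $I''$. In the first term, the sum over $k$ produces $\partial_wv$. By (4.7) and (4.8),

$$|I''|\le C\ell\,\|\nabla v\|\,(\|\partial_wv\|+\|\nabla^2v\|)\le C\mathcal E .$$

This proves (4.5).

**Step 4: conclusion.** Every point of the numerical range of $\mathcal T$ has the form $t=\langle Hu,u\rangle+\langle Su,u\rangle$ with $\|u\|_A=1$. By (4.5),

$$|t+1|\le1+C\mathcal E^2/\ell+C\mathcal E\le C\mathcal E,\qquad\mathrm{Re}\,t\ge c\,\mathcal E^2/\ell .$$

Since $|t-1|^2=|t+1|^2-4\,\mathrm{Re}\,t$, the numerical range lies in the disc

$$|t-1|\le(1-c/\ell)|t+1|.$$

The result follows from (3.6) and Lemma 1, applied to $f(t)=((t-1)/(t+1))^\nu$. □

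The next theorem shows that, for USMSOR with parameters in $[0,2]$, the exponent $2/3$ in this norm estimate cannot be improved.

**Theorem 3.** *Let $d\ge2$, let the coefficients be smooth and $h$ sufficiently small. Let the ordering be arbitrary, and let the diagonal entries of $\Omega_1,\Omega_2$ lie in $[0,2]$. Suppose that $\|\mathcal L(\Omega_1,\Omega_2)^\nu\|_A\le\frac12$. Then*

*(i) $\nu\ge ch^{-2/3}$;*

*(ii) $\nu\ge ch^{-1}$, if the ordering is natural and $\Omega_1\ge\Omega_2$ or $\Omega_1\le\Omega_2$.*

*Proof.* Replacing $\Omega_j$ by $(1-\varepsilon)\Omega_j+\varepsilon I$ with small $\varepsilon$, we may assume that the parameters lie in $(0,2)$ and that $\|\mathcal L^\nu\|_A\le\frac34$. By Lemma 6, $\|\mathcal L\|_A\le1$. Hence $\|(I-\mathcal L)^{-1}\|_A\le4\nu$, and (3.6) gives $\|\mathcal T\|\le m:=9\nu$. Taking symmetric and skew-symmetric parts, we get

$$\langle Hu,u\rangle\le m\|u\|_A^2,\qquad|\langle Su,v\rangle|\le m\|u\|_A\|v\|_A . \tag{4.10}$$

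By shrinking finitely many times, choose a closed cube in $\mathcal D$ on which each function $\sum_k\epsilon_ka_k$, with $\epsilon_k\in\{-1,0,1\}$, is either identically zero or nowhere zero. Let $G_0$ be the set of nodes $x$ with $hx$ in this cube. Let $\zeta\ge0$ be the grid restriction of a fixed smooth function with compact support in $\mathcal D$, equal to 1 near the cube. Then $\|\zeta\|_A^2\le Ch^{2-d}$.

Write $\sigma(x)$ for the entries of $\Sigma$. Coordinate vectors in (4.10) give $K(x)\le Cm$. The choice $u=\zeta$ gives $\langle V\zeta,\zeta\rangle\le Cmh^{2-d}$. Since $\|v\|_A\le C\|v\|$, it also gives $\|S\zeta\|\le Cm\|\zeta\|_A$. From $I-\Sigma^2=4VK$ we conclude that

$$\sum_x(1-\sigma^2)\zeta^2+\|S\zeta\|^2\le Cm^2h^{2-d}. \tag{4.11}$$

**Proof of (ii).** Here $\sigma$ has one sign. For $u=\zeta\exp(ih\sum_kx_k)$ we have $\|u\|_A^2\le Ch^{2-d}$ and

$$|\langle Su,u\rangle|=2\sin h\sum_{x,k}|\sigma(x)|w_k(x)\zeta(x)\zeta(x+e_k)\ge ch\sum_{G_0}|\sigma| .$$

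Sum the inequality $1\le|\sigma|+(1-\sigma^2)$ over $G_0$. By (4.10) and (4.11),

$$ch^{-d}\le Ch^{-d}(mh+m^2h^2).$$

Thus $m\ge c/h$.

**Proof of (i).** We may assume $m\le h^{-2/3}$. If $x,y$ are neighbours and $x$ precedes $y$, then $S_{xy}=-S_{yx}=\sigma(x)w_{xy}$. Let $S^0$ be obtained by replacing $\sigma$ by its sign, taken as $+1$ at zero.

Define a new ordering. It lists first the nodes with $\sigma\ge0$, in the given order, and then those with $\sigma<0$, in the reverse order. For neighbours $x,y$, we have $S^0_{xy}=w_{xy}$ exactly when $x$ precedes $y$ in the new ordering.

For $x\in G_0$ put

$$\kappa(x)=\sum_yS^0_{xy},\qquad\eta(x)=(S\zeta)(x)^2+\sum_y|S_{xy}-S^0_{xy}| .$$

Since $1-|\sigma|\le1-\sigma^2$, (4.11) gives

$$\sum_{G_0}\eta\le Cm^2h^{2-d}. \tag{4.12}$$

We have $\kappa(x)=2\sum_k\epsilon_ka_k(hx)+O(h)$, with $\epsilon_k\in\{-1,0,1\}$ depending on $x$. By the choice of the cube, either $|\kappa(x)|\le Ch$ or $|\kappa(x)|\ge c$. Therefore

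$$|\kappa|\le C(\kappa^2+h)\le C(\eta+h)\quad\text{on }G_0. \tag{4.13}$$

Let $p\ge m$ be an integer. Let $Q\subset G_0$ be a lattice cube of side $5p$, and $Q_0$ the concentric cube of side $p$. Put $\chi(x)=\max\{0,1-\mathrm{dist}_\infty(x,Q_0)/p\}$. Choose a final segment $\mathcal F$ of the new ordering which contains $\lfloor p^d/2\rfloor$ nodes of $Q_0$, and put $f=\chi1_{\mathcal F}$. By skew-symmetry,

$$\Pi:=\langle S^0f,\chi\rangle=\sum_{\substack{x\notin\mathcal F,\ y\in\mathcal F\\|x-y|=1}}w_{xy}\chi(x)\chi(y)\ge cp^{d-1}. \tag{4.14}$$

The last inequality is the Poincaré inequality in the 1-norm for $1_{\mathcal F}$ on $Q_0$.

Since $|\nabla_k\chi|\le1/p$, we have $\|\nabla_k(f^2)\|_1\le C(\Pi+p^{d-1})\le C\Pi$. As $f\ge0$, we also have $|f(x)-f(y)|^2\le|f(x)^2-f(y)^2|$. Hence $\delta_m(f)^2\le Cm\Pi$. The function $g=\mathcal A_mf$ is supported in $Q$, takes values in $[0,1]$, and by (3.1) satisfies

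$$\|f-g\|^2\le Cm\Pi,\qquad\|g\|_A^2\le C\Pi/m .$$

Now write

$$\Pi=-\langle f-g,S^0\chi\rangle+\langle(S^0-S)g,\chi\rangle+\langle Sg,\chi\rangle .$$

On $Q$ we have $S^0\chi=\kappa\chi+O(1/p)$. So the first term is at most $\sum_Q|\kappa|+C(m\Pi p^{d-2})^{1/2}$. The second is at most $\sum_Q\eta$. By (4.10) and $\|\chi\|_A^2\le Cp^{d-2}$, the third is at most $C(m\Pi p^{d-2})^{1/2}$. Using (4.13), (4.14) and the inequality of arithmetic and geometric means, we obtain

$$cp^{d-1}\le\Pi\le C\Big(\sum_Q\eta+hp^d+mp^{d-2}\Big).$$

Take $p=C_3m$, with a sufficiently large integer constant $C_3$. Since $hp\le C_3h^{1/3}$, the last two terms can be absorbed for small $h$. Thus $\sum_Q\eta\ge cp^{d-1}$.

The set $G_0$ contains at least $c(hp)^{-d}$ disjoint cubes $Q$. By (4.12),

$$ch^{-d}/m\le Cm^2h^{2-d}.$$

Hence $m^3\ge ch^{-2}$, which proves (i). □

We have not determined the least number of splittings in Theorem 1. In particular, Theorem 3 does not cover a single splitting with $R_j\ne\Omega_j$, or with parameters outside $[0,2]$.
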